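\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=28mm]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{assumption}[theorem]{Assumption}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cG}{\mathcal{G}}

\begin{document}
\title{Exact and optimal convergence orders of multivariate spectral methods for nonlinear systems that are triangular at the solution}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent The multivariate spectral method solves $F(x)=0$ with one safeguarded secant slope per equation. We determine its local behaviour on systems that are triangular to first order at the solution, in an unknown ordering with $d$ levels, and whose diagonal slopes lie within the safeguards. With unit steps, the method converges $2d$-step Q-quadratically, with constants independent of the dimension, and its worst-case R-order is exactly $2^{1/(2d)}$. It solves linear systems of this kind with $2d$ evaluations, and no method, even a randomized one that knows the ordering, can guarantee fewer. Without safeguards, finite termination on a nonsingular linear system with nonzero diagonal fails for almost all initial data unless the matrix is triangular in some ordering. Finally, on the whole class, which includes nonsmooth systems, the highest R-order that a deterministic method can guarantee is the root $p_d>1$ of $(p^2-p+1)^d=2$. A multivariate spectral variant with $O(n)$ storage attains it, given the constants of the class but not the ordering.
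\end{abstract}
\textbf{Keywords}: Nonlinear equations, derivative-free methods, multivariate spectral method, Wegstein's method, finite termination, optimal order\\[2mm]
\textbf{Mathematics Subject Classification}: 65H10, 65Y20, 90C53, 90C56.

\section{Introduction}
Let $F:\R^n\to\R^n$, and suppose that a solution $x^*$ of
\begin{equation}\label{eq:sys}
F(x)=0
\end{equation}
has to be found from values of $F$, without storing a matrix. One of the oldest ways to do this is to apply the scalar secant method to every equation in its own unknown. This is the componentwise form of Wegstein's method \cite{wegstein}. Han, Yu and Guan \cite{han} introduced it in optimization as the multivariate spectral method, and Yu, Niu and Ma \cite{yu} applied it to monotone equations.

Mohammad \cite{mohammad} combined it with a conjugate gradient term and the line search of Cheng and Li \cite{cheng} to treat general systems. The theorem in \cite{mohammad} gives no rate. It uses only the safeguards on the slopes, so it would hold equally if the secant information were discarded. Yet the experiments there show very fast convergence on most problems, and six of the ten test problems have a diagonal Jacobian at the solution.

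The classical fast convergence results concern systems without coupling. The method terminates in two steps on diagonal linear systems \cite{han}, and on smooth separable systems it inherits the order $(1+\sqrt5)/2$ of the secant method. It is also the diagonal case of Schubert's update \cite{schubert}, whose superlinear theory \cite{marwil} assumes that the Jacobian has the prescribed pattern. For Broyden's method, which stores a full matrix, Gay \cite{gay} proved termination in $2n$ steps and $2n$-step quadratic convergence. The question of the highest attainable order goes back, for one equation, to Traub \cite{traub} and to Brent, Winograd and Wolfe \cite{brent}.

We ask how much coupling the secant slopes can absorb, how fast the method then is, and whether any other method is faster. The relevant systems are those whose unknowns fall into $d$ levels such that, up to terms of second order at $x^*$, each equation involves only its own unknown and unknowns of lower levels (Assumption \ref{ass}). The first-order coupling may be dense, large and nonsmooth. The second-order terms may couple all the unknowns, so such a system cannot in general be solved by substitution. Our results are as follows.
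\begin{itemize}
\item With unit steps and no conjugate gradient term, the method is locally $2d$-step Q-quadratically convergent on this class (Theorem \ref{thm:local}). Its worst-case R-order is exactly $2^{1/(2d)}$, already for quadratic polynomials (Theorem \ref{thm:sharp}). Thus second-order coupling alone can lower the golden ratio to $\sqrt2$.
\item On the linear systems of the class it terminates after $2d$ evaluations, and this number is optimal among all methods (Theorem \ref{thm:2d}). For the method without safeguards, triangularity is also necessary for termination from generic initial data (Theorem \ref{thm:iff}).
\item The optimal R-order of deterministic methods on the class is exactly
\begin{equation}\label{eq:pd}
p_d=\tfrac12\Bigl(1+\sqrt{4\cdot2^{1/d}-3}\Bigr),\qquad\text{so that}\quad (p_d^2-p_d+1)^d=2
\end{equation}
(Theorems \ref{thm:attain} and \ref{thm:opt}). It is attained by adding small prescribed displacements to the multivariate spectral iterates. The systems that prove optimality are bi-Lipschitz but need not be differentiable.
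\end{itemize}

Section 2 describes the two algorithms and Section 3 proves their convergence. Section 4 contains the converse results, and Section 5 concludes. We write $\|\cdot\|$ for the maximum norm, $x^i$ for the $i$th component of $x$, and $e_k=x_k-x^*$. The R-order \cite{or} of $\{x_k\}$ is the supremum of the $p>1$ such that $\|e_k\|\le\exp(-cp^k)$ for some $c>0$ and all large $k$. It is $1$ if there is no such $p$. One step always means one evaluation of $F$.

\section{Algorithm}
Fix safeguards $0<\ell<1\le u$. Put $s_k=x_{k+1}-x_k$ and $y_k=F(x_{k+1})-F(x_k)$. As in \cite{mohammad}, the slopes are
\begin{equation}\label{eq:b}
b_{k+1}^i=\begin{cases}\max\{\min\{y_k^i/s_k^i,\,u\},\,\ell\},&s_k^i\ne0,\\ 1,&s_k^i=0.\end{cases}
\end{equation}
We omit stopping tests.

\medskip\noindent\textbf{Algorithm 1} (multivariate spectral method).
\begin{description}
\item[Input.] $x_0\in\R^n$. Set $b_0^i=1$ for all $i$ and $k=0$.
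\item[Step 1.] Set $x_{k+1}^i=x_k^i-F_i(x_k)/b_k^i$ for all $i$.
\item[Step 2.] Compute $b_{k+1}$ from \eqref{eq:b}, increase $k$ by one and return to Step 1.
\end{description}

A slope in \eqref{eq:b} is poor when its own unknown has moved little compared with the unknowns that influence its equation. The second algorithm prevents this by prescribing the size of every move. Given $d$ and $K\ge1$, write $p=p_d$ and
\[
h_{k,j}=K^{j-2d}\exp\bigl(-2^{1-j/d}p^k\bigr),\qquad k\ge0,\quad 0\le j\le d.
\]

\noindent\textbf{Algorithm 2} (displaced multivariate spectral method).
\begin{description}
\item[Input.] $\hat x_0\in\R^n$, $d$ and $K$. Set $\hat x_1=\hat x_0$, $k=0$, and labels $\mu(i)=1$ for all $i$.
\item[Step 1.] Set $x_k^i=\hat x_k^i+(-1)^kh_{k,\mu(i)}$ for all $i$, and evaluate $F(x_k)$.
\item[Step 2.] Test whether $|F_i(x_k)|\le2u\,h_{k,\mu(i)}$ for all $i$. If some indices fail, increase their labels by one, set $k=0$ and start a new run at Step 1.
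\item[Step 3.] If $k\ge1$, compute $b_k$ from \eqref{eq:b} and set $\hat x_{k+1}^i=x_k^i-F_i(x_k)/b_k^i$ for all $i$.
\item[Step 4.] Increase $k$ by one and return to Step 1.
\end{description}

\begin{remark}
Both algorithms use $O(n)$ storage and $O(n)$ operations per evaluation. The numbers $h_{k,j}$ increase with $j$ and decrease with $k$. Since $2^{1/d}=p^2-p+1\ge p$, they satisfy
\begin{equation}\label{eq:h}
h_{k,0}=h_{k,d}^2,\qquad h_{k,j-1}\le\frac{h_{k+1,j}}K,\qquad \frac{h_{k-1,j-1}\,h_{k,j}}{h_{k-1,j}}=\frac{h_{k+1,j}}K .
\end{equation}
\end{remark}

The next lemma shows that two steps of Algorithm 1 erase the error of an unknown, up to the perturbation of its equation. This holds even when neither of the two slopes is accurate.

\begin{lemma}\label{lem:two}
Fix $i$ and $a\in[\ell,u]$, and put $g_k=F_i(x_k)-ae_k^i$. The iterates of Algorithm 1 satisfy
\[
|e_{k+2}^i|\le\gamma\max\{|g_k|,|g_{k+1}|\},\qquad \gamma=4u/\ell^2 .
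\]
\end{lemma}
\begin{proof}
Drop the index $i$, and put $f_k=F_i(x_k)$ and $c=g_{k+1}-g_k$. Then $y_k=as_k+c$. Projection onto $[\ell,u]$ does not increase the distance to $a$, so
\begin{equation}\label{eq:slope}
|b_{k+1}-a|\,|s_k|\le|c|.
\end{equation}
This also holds when $s_k=0$. From $f_k=-b_ks_k$ we get $f_{k+1}=(a-b_k)s_k+c$. Hence $|f_{k+1}|\,|b_{k+1}-a|\le2(u-\ell)|c|$. Finally,
\[
ae_{k+2}=f_{k+1}\frac{b_{k+1}-a}{b_{k+1}}-g_{k+1},
\]
so $\ell|e_{k+2}|\le2(u/\ell-1)|c|+|g_{k+1}|\le(4u/\ell)\max\{|g_k|,|g_{k+1}|\}$.
\end{proof}

\section{Convergence Analysis}
We work with the following class of systems.

\begin{assumption}\label{ass}
There are $x^*\in\R^n$, slopes $a_i\in[\ell,u]$, levels $\lambda(i)\in\{1,\dots,d\}$ and constants $M,\cL\ge0$, $r\in(0,\infty]$ such that
\begin{equation}\label{eq:class}
|F_i(x^*+e)-a_ie^i|\le M\max_{\lambda(t)<\lambda(i)}|e^t|+\cL\|e\|^2\qquad\text{for all $i$ and all $\|e\|\le r$.}
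\end{equation}
The maximum over an empty set is zero.
\end{assumption}

The graph of a matrix $A$ has an arc $t\to i$ whenever $t\ne i$ and $a_{it}\ne0$. It is acyclic exactly when a simultaneous permutation of rows and columns makes $A$ triangular. Its \emph{depth} is then the largest number of vertices on a path.

Suppose that $F$ has a Lipschitz continuous Jacobian $J$ near a solution $x^*$, and that $J(x^*)$ has an acyclic graph of depth $d$ and diagonal entries in $[\ell,u]$. Then Assumption \ref{ass} holds, with $\lambda(i)$ the number of vertices on a longest path ending at $i$. If $F$ is affine, we may take $\cL=0$ and $r=\infty$.

\begin{theorem}\label{thm:local}
Let Assumption \ref{ass} hold. There are $C,\delta>0$, depending only on $d,\ell,u,M,\cL,r$, such that for $\|e_0\|\le\delta$ the iterates of Algorithm 1 converge to $x^*$ and satisfy
\begin{equation}\label{eq:quad}
\|e_{k+2d}\|\le C\cL\|e_k\|^2\qquad\text{for all }k\ge0 .
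\end{equation}
Their R-order is at least $2^{1/(2d)}$. If $\cL=0$ and $r=\infty$, then $x_{2d}=x^*$ for every $x_0$.
\end{theorem}
\begin{proof}
Put $\Gamma=1+(u+M+1)/\ell$ and $r_1=\min\{r,1/\cL\}$, where $1/0=\infty$. If $\|e_k\|\le r_1$, then \eqref{eq:class} gives $\|e_{k+1}\|\le\Gamma\|e_k\|$.

Fix $k$ and suppose that $\varepsilon:=\Gamma^{2d}\|e_k\|\le r_1$. Then $\|e_t\|\le\varepsilon$ for $k\le t\le k+2d$. Define $m_0=0$ and
\[
m_j=\max\{|e_t^i|:\ \lambda(i)\le j,\ k+2j\le t\le k+2d\},\qquad 1\le j\le d.
\]
For a pair $(i,t)$ in this maximum, the times $t-2$ and $t-1$ lie in $[k+2(j-1),k+2d]$. Lemma \ref{lem:two} and \eqref{eq:class} therefore give $m_j\le\gamma(Mm_{j-1}+\cL\varepsilon^2)$. Consequently
\[
\|e_{k+2d}\|=m_d\le\gamma(1+\gamma M)^{d-1}\cL\varepsilon^2 .
\]
This is \eqref{eq:quad} with $C=\gamma(1+\gamma M)^{d-1}\Gamma^{4d}$. It also proves the last assertion of the theorem.

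Choose $\delta_1>0$ with $\Gamma^{2d}\delta_1\le r_1$ and $C\cL\delta_1\le1/2$, and let $\delta=\Gamma^{-2d}\delta_1$. Then $\|e_k\|\le\delta_1$ for $k<2d$, and by induction for all $k$. So \eqref{eq:quad} holds for all $k$. If $\cL=0$, the iteration terminates. Otherwise
\begin{equation}\label{eq:rate}
C\cL\|e_k\|\le\bigl(C\cL\Gamma^{2d}\|e_0\|\bigr)^{2^{\lfloor k/(2d)\rfloor}},
\end{equation}
where the base is at most $1/2$. This gives the convergence and the R-order.
\end{proof}

\begin{remark}
The line search of \cite{mohammad}, with the tolerances $2^{-k}$ used there, accepts a unit step whenever $\frac12\|F(x_{k+1})\|_2^2+\|s_k\|_2^2\le2^{-k}$. By \eqref{eq:rate}, this holds for all $k$ if $x_0$ is close enough to $x^*$. Hence the local rate also holds for the algorithm of \cite{mohammad} with its conjugate gradient parameter set to zero. The constants in Theorem \ref{thm:local} deteriorate as $d$ or $u/\ell$ grows.
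\end{remark}

\begin{theorem}\label{thm:attain}
Let Assumption \ref{ass} hold. There is $K_0$, depending only on $d,\ell,u,M,\cL,r$, with the following property. If $K\ge K_0$ and $\|\hat x_0-x^*\|\le h_{1,1}/2$, then Algorithm 2 restarts at most $n(d-1)$ times, and its iterates converge to $x^*$ with R-order at least $p_d$.
\end{theorem}
\begin{proof}
The constants $C_0$ and $C$ below depend only on $d,\ell,u,M,\cL$, and $K$ is taken sufficiently large. Put $g_k^i=F_i(x_k)-a_ie_k^i$. Consider a run in which $\mu(i)\le\lambda(i)$ for all $i$, as is the case in the first run.

\emph{Consequences of the test.} Suppose that $x_k$ passes the test and that $\|e_k\|\le r$. Let $m_j$ be the largest $|e_k^i|$ with $\lambda(i)\le j$, and $m_0=0$. By \eqref{eq:class},
\[
\ell m_j\le2u\,h_{k,j}+Mm_{j-1}+\cL\|e_k\|^2 ,
\]
so $m_j\le C_0(h_{k,j}+\|e_k\|^2)$. Let $r_0=\min\{r,1/(2C_0)\}$ and suppose that $\|e_k\|\le r_0$. The case $j=d$ gives $\|e_k\|\le2C_0h_{k,d}$. Then \eqref{eq:h} gives $m_j\le Ch_{k,j}$ for all $j$.

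Steps 1--3 also give $|s_k^i|\le Ch_{k,\lambda(i)}$. Therefore $\|e_{k+1}\|\le Ch_{k,d}\le CK^{-d}\le r_0$, and
\begin{equation}\label{eq:g}
|g_k^i|,\ |g_{k+1}^i|\le Ch_{k,\lambda(i)-1}\qquad\text{for all }i.
\end{equation}
Since $\|e_0\|\le2h_{0,d}\le r_0$, these conclusions hold for every $x_k$ of the run that passes the test.

\emph{A correct label never fails.} Let $\mu(i)=\lambda(i)=j$. We show by induction that, for every $k$ reached in the run,
\begin{equation}\label{eq:ind}
|\hat x_k^i-(x^*)^i|\le h_{k,j}/2 .
\end{equation}
This holds for $k=0,1$. Suppose that it holds at $k-1$ and $k$, and that $x_k$ passes the test. Then $e_{k-1}^i$ and $e_k^i$ have opposite signs, $|s_{k-1}^i|\ge h_{k-1,j}/2$ and $|e_k^i|\le3h_{k,j}/2$. Inequality \eqref{eq:slope} uses only \eqref{eq:b}. Together with \eqref{eq:g} it gives $|b_k^i-a_i|\le Ch_{k-1,j-1}/h_{k-1,j}$. By \eqref{eq:h},
\[
|\hat x_{k+1}^i-(x^*)^i|=\frac{|(b_k^i-a_i)e_k^i-g_k^i|}{b_k^i}\le\frac CK\,h_{k+1,j},
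\]
which proves \eqref{eq:ind}.

For $k\ge1$, \eqref{eq:g} and \eqref{eq:h} give $|g_k^i|\le Ch_{k-1,j-1}\le Ch_{k,j}/K$. The bound $|g_0^i|\le Ch_{0,j}/K$ holds as well, because $|e_0^t|\le2h_{0,\lambda(t)}$ for all $t$. Hence $|F_i(x_k)|\le(3u/2+C/K)h_{k,j}\le2u\,h_{k,j}$, and $i$ does not fail.

Thus $\mu\le\lambda$ in every run, and there are at most $n(d-1)$ restarts. In the last run, $\|e_k\|\le2C_0h_{k,d}\le2C_0\exp(-p_d^k)$ for all $k$.
\end{proof}

\section{Sharpness and Optimality}
We first show that the order in Theorem \ref{thm:local} is exact and that triangularity is needed for termination. We then compare the two algorithms with all other methods.

\begin{theorem}\label{thm:sharp}
For every $d\ge1$ and $0<\ell<1\le u$ there is a quadratic polynomial map on $\R^{4d}$ that satisfies Assumption \ref{ass} at $x^*=0$, and there are starting points arbitrarily close to $0$ from which Algorithm 1 has R-order exactly $2^{1/(2d)}$.
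\end{theorem}
\begin{proof}
Choose $a\in[\ell,1)$. Arrange $2d$ cells in a ring. Cell $j$ has unknowns $\xi_j,\zeta_j$, residuals $\xi_j-v_j$ and $a\zeta_j-v_j$, and output $z_j=a(\zeta_j-\xi_j)/(1-a)$. The inputs are
\[
v_1=z_{2d}^2,\qquad v_{d+1}=z_d^2,\qquad v_j=z_{j-1}\quad\text{otherwise.}
\]
The Jacobian at $0$ has an acyclic graph of depth $d$ and diagonal entries $1$ and $a$.

Say that a cell \emph{holds} $w$ if its unknowns equal $(w,w/a)$. Its output is then $w$, and its residuals vanish exactly when it holds its input. Say that cell $j$ is \emph{active} at step $k$ if it holds some $w$ different from its input $v$, both of its slopes equal $1$, and all other cells hold their inputs.

Suppose that cell $j$ is active at step $k$. In this step only $\xi_j$ and $\zeta_j$ move, both by $v-w$, so no output changes. Now $\xi_j=v$, and the new slope of $\zeta_j$ is $a$. In step $k+1$ only $\zeta_j$ moves, and afterwards cell $j$ holds $v$. The next cell of the ring did not move in step $k+1$, so its slopes equal $1$ by \eqref{eq:b}. It is therefore active at step $k+2$, provided that its input has changed.

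Let $0<t<1$. Start with cells $1,\dots,d$ holding $t$ and cells $d+1,\dots,2d$ holding $t^2$. Then cell $1$ is active, with input $t^4$. After $2d$ steps the first $d$ cells hold $t^4$. This is the initial configuration with $t$ replaced by $t^2$ and the halves of the ring exchanged.

Hence, for $2dm\le k<2d(m+1)$, the largest output is $t^{2^m}$ and all unknowns are $O(t^{2^m})$. So $\|x_k\|$ lies between two positive constant multiples of $t^{2^{\lfloor k/(2d)\rfloor}}$.
\end{proof}

By the \emph{method without safeguards} we mean Algorithm 1 with arbitrary nonzero initial slopes $b_0^i$ and with \eqref{eq:b} replaced by $b_{k+1}^i=y_k^i/s_k^i$ if $s_k^iy_k^i\ne0$, and $b_{k+1}^i=1$ otherwise.

\begin{theorem}\label{thm:iff}
Let $F(x)=Ax-c$, where $A$ is nonsingular with nonzero diagonal entries, and apply the method without safeguards. If the graph of $A$ is acyclic of depth $d$, then $x_{2d}=x^*$ for all $(x_0,b_0)$. If the graph has a cycle, then for almost all $(x_0,b_0)$ no iterate equals $x^*$.
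\end{theorem}
\begin{proof}
Suppose that all other unknowns in equation $i$ are exact from step $k$ on. If $s_k^i=0$, then $e_k^i=0$. Otherwise $b_{k+1}^i=a_{ii}$. In both cases unknown $i$ is exact from step $k+2$ on. Induction on the level proves the first assertion.

\emph{Strongly connected graphs.} Suppose that the graph is strongly connected and $n\ge2$. Products and quotients of vectors are taken componentwise. Put $\beta(s)=(As)/s$. As long as no component of $s_k$ or $As_k$ vanishes,
\[
b_{k+1}=\beta(s_k),\qquad s_{k+1}=\bigl(b_k-\beta(s_k)\bigr)s_k/\beta(s_k).
\]
Write $[s]$ for the direction of $s$ in projective space. For $k\ge1$ we have $([s_k],[s_{k+1}])=\Psi([s_{k-1}],[s_k])$, where
\[
\Psi([s],[t])=\bigl([t],\,[(\beta(s)-\beta(t))\,t/\beta(t)]\bigr).
\]
Recall that a rational map is dominant if its image lies in no proper algebraic subset, and that compositions of dominant maps are dominant. The map $(x_0,b_0)\mapsto([s_0],[s_1])$ is dominant, because $s_0$ and $b_0$ can be prescribed independently. If $\Psi$ is dominant, then every component of every $s_k$ and $As_k$ is a nonzero rational function of $(x_0,b_0)$. Outside a null set none of them vanishes, so $F(x_k)\ne0$ for all $k$.

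To prove that $\Psi$ is dominant, number the indices so that each $i>1$ has some $j<i$ with $a_{ij}\ne0$. Let $\pi(i)$ be the smallest such $j$. The derivative of $\beta_i$ at $s$ in the direction $sv$ is
\[
\sum_{j\ne i}a_{ij}\,(s^j/s^i)\,(v^j-v^i).
\]
Take $s=(\tau,\tau^2,\dots,\tau^n)$ and let $\tau\to0$. After rescaling, the linear form with index $i>1$ tends to $v^{\pi(i)}-v^i$. These $n-1$ limits are independent. Since $\beta$ is homogeneous of degree zero, $\beta'(s)$ has rank exactly $n-1$ for small $\tau>0$.

Fix such an $s$, and let $w\ne0$ be normal to the range of $\beta'(s)$. The function $\langle w,\beta(t)\rangle=\sum_{i,j}w^ia_{ij}t^j/t^i$ is not constant, because the monomials $t^j/t^i$ with $i\ne j$ are distinct and every row has a nonzero off-diagonal entry. So, for generic $t$, the vector $\beta(s)-\beta(t)$ lies outside the range of $\beta'(s)$. The derivative of $\Psi$ at $([s],[t])$ is then onto, and $\Psi$ is dominant.

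\emph{General graphs with a cycle.} Take a strongly connected component $S$ with at least two indices. Let $U$ be the set of other indices from which $S$ can be reached. The block $A_{SS}$ is nonsingular. The iteration on $U$ is self-contained, and multiplying $e_0^U$ by $\rho\ne0$ multiplies every $e_k^U$ by $\rho$.

Fix $b_0^U$ and $\xi$, and put $e_0^U=\rho\xi$. The quotient formula expresses $s_k^i$ and $y_k^i$, $i\in S$, as rational functions of $(\rho,e_0^S,b_0^S)$. They are well defined and nonzero, because their restrictions to $\rho=0$ are so by the previous case. Fubini's theorem completes the proof.
\end{proof}

In particular, a symmetric system of this kind is solved in finitely many steps from generic data only if it is diagonal.

From now on, a \emph{method} is any rule that chooses evaluation points, and approximations to $x^*$, from the values of $F$ seen so far. Its storage and arithmetic are unrestricted, and it may know the levels. The next proof uses Gaussian conditioning, a standard tool for matrix-vector lower bounds; see \cite{braverman,derezinski} for such bounds in terms of the condition number.

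\begin{theorem}\label{thm:2d}
Partition the indices into blocks $I_1,\dots,I_d$ of size at least two, and write $I_{<j}=I_1\cup\dots\cup I_{j-1}$. Consider the systems $F(x)=Ax-c$ in which row $i\in I_j$ of $A$ is supported on $I_{<j}\cup\{i\}$. A Borel measurable method that makes at most $2d-1$ evaluations fails to output $x^*$ for almost every such system. A randomized method fails with probability one for almost every such system.
\end{theorem}
\begin{proof}
By Fubini's theorem it suffices to treat deterministic methods. Let $x_1,\dots,x_{2d-1}$ be the evaluation points and $x_{2d}$ the output. Take the entries of $c$ and the free entries of $A$ to be independent standard Gaussian variables.

For $i\in I_j$ put $\phi_i(x)=(1,x^{I_{<j}},x^i)$. Then $F_i(x)=\langle\theta_i,\phi_i(x)\rangle$, with independent standard Gaussian vectors $\theta_i$. Let $U_i(t)$ be the span of $\phi_i(x_1),\dots,\phi_i(x_t)$. Let $\cG_i(t)$ be the $\sigma$-field generated by the first $t$ values of $F$ and by all $\theta_{i'}$ with $i'\ne i$.

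Each evaluation reveals one linear functional of $\theta_i$, chosen from earlier information. By induction on $t$, the projection of $\theta_i$ onto $U_i(t)^\perp$ is therefore standard Gaussian given $\cG_i(t)$. So, for every $\cG_i(t)$-measurable vector $v$, almost surely
\begin{equation}\label{eq:star}
\langle\theta_i,v\rangle=0\quad\Longrightarrow\quad v\in U_i(t).
\end{equation}
Note that $x_{t+1}$ is $\cG_i(t)$-measurable. So are the components of $x^*$ indexed by $(I_{<j}\cup I_j)\setminus\{i\}$. All statements below hold almost surely.

\emph{Claim 1. If $\phi_i(x^*)\in U_i(t)$, then $(0,\dots,0,1)\in U_i(t)$.}

It suffices to take the first such $t$. If the conclusion fails, then $\phi_i(x^*)$ is the only vector of $U_i(t)$ that begins with $(1,(x^*)^{I_{<j}})$. On this event it coincides with a $\cG_i(t-1)$-measurable vector. It is orthogonal to $\theta_i$, so \eqref{eq:star} puts it in $U_i(t-1)$. This contradicts the choice of $t$.

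Now let $\psi_j(x)=(1,x^{I_1},\dots,x^{I_j})$, and let $V_j(t)$ be the span of $\psi_j(x_1),\dots,\psi_j(x_t)$.

\emph{Claim 2. If $\psi_j(x^*)\in V_j(t)$, then $\dim V_j(t)\ge2j+1$.}

This is clear for $j=0$. Let $j\ge1$, and take the first such $t$. Let $W(t)\subseteq\R^{I_j}$ be the kernel of the projection of $V_j(t)$ onto $V_{j-1}(t)$. By induction, $\dim V_j(t)\ge2j-1+\dim W(t)$.

Suppose that $\dim W(t)\le1$. Since $|I_j|\ge2$, the $i$th coordinate vector lies outside $W(t)$ for some $i\in I_j$. Then $\psi_j(x^*)$ is the only vector of $V_j(t)$ that agrees with it outside position $i$. As in Claim 1, \eqref{eq:star} gives $\phi_i(x^*)\in U_i(t-1)$.

This has two consequences. First, Claim 1 gives $W(t-1)\ne\{0\}$, so $W(t-1)=W(t)$. Second, some vector of $V_j(t-1)$ projects to $\psi_{j-1}(x^*)$. That vector differs from $\psi_j(x^*)$ by an element of $W(t)=W(t-1)$. Hence $\psi_j(x^*)\in V_j(t-1)$, contrary to the choice of $t$. This proves Claim 2.

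If $x_{2d}=x^*$, then Claim 2 gives $\dim V_d(2d)\ge2d+1$, which is impossible.
\end{proof}

The systems in Theorem \ref{thm:2d} whose diagonal entries lie in $[\ell,u]$ form a set of positive measure, and Algorithm 1 solves all of them with $2d$ evaluations. So it is optimal for finite termination, although it is told neither the levels nor $d$.

It remains to show that the order of Algorithm 2 cannot be exceeded. We use a resisting oracle in the sense of Nemirovsky and Yudin \cite{ny}.

\begin{theorem}\label{thm:opt}
Let $0<\eta\le\min\{1/8,1-\ell\}$. Consider any deterministic method on $\R^d$ that starts from $\hat x_0$ and, after $k$ evaluations, reports an approximation $\hat x_k$ and evaluates $F$ at a point $x_k$. There is a map $F$ such that
\begin{itemize}
\item[(i)] Assumption \ref{ass} holds with $\lambda(j)=j$, $M=\cL=\eta$, $r=\infty$ and $\|\hat x_0-x^*\|\le\eta$;
\item[(ii)] $x\mapsto F(x)-x$ is Lipschitz continuous with constant $3\eta$;
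\item[(iii)] the R-orders of $\{\hat x_k\}$ and $\{x_k\}$ are at most $p_d$.
\end{itemize}
\end{theorem}
\begin{proof}
For $e\in\R^d$ define
\[
E_0(e)=\min\{\|e\|,\|e\|^2\},\qquad E_j(e)=\max\{E_{j-1}(e),|e^j|\},\quad 1\le j\le d.
\]
These functions are $2$-Lipschitz and nondecreasing in each $|e^i|$, and $E_d(e)=\|e\|$.

For each $j$ we maintain a compact convex set $P_k^j$ of pairs $(\alpha,z)$, beginning with $P_0^j=[1,1+\eta]\times[\hat x_0^j-\eta,\hat x_0^j+\eta]$. A \emph{candidate} consists of one pair $(\alpha^j,z^j)$ from each set. It represents the solution $z$ and the slopes $1/\alpha^j$. Its $j$th \emph{band} at $x$ is the interval
\[
\bigl\{f:\ |f-(x^j-z^j)/\alpha^j|\le\eta E_{j-1}(x-z)\bigr\}.
\]
After subtraction of $x^j$, both endpoints of the band are $3\eta$-Lipschitz functions of $x$. Let $A_k^j$ be the area of $P_k^j$, and $w_k^j$ the length of its projection onto the $z$-axis. We answer the evaluation at $x_k$ in three stages.

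\emph{First cut.} Split the projection of $P_k^j$ into seven equal intervals. Each of the numbers $x_k^j$ and $\hat x_k^j$ is at distance less than $w_k^j/7$ from at most three of them. Keep the part of $P_k^j$ over an interval at distance at least $w_k^j/7$ from both. By convexity this part contains a copy of $P_k^j$ scaled by $1/7$, so its area is at least $A_k^j/49$.

Let $D_k^j\ge w_k^j/7$ be the distance from $x_k^j$ to the chosen interval. On the retained part, $D_k^j\le|x_k^j-z|\le2D_k^j$. Having done this for all $j$, put $D_k=(D_k^1,\dots,D_k^d)$ and
\[
R_k^j=E_{j-1}(D_k)/E_j(D_k)\le1 .
\]

\emph{Second cut.} Fix $j$, and write $D=D_k^j$ and $\nu=\eta E_{j-1}(D_k)$. The values $(x_k^j-z)/\alpha$ lie in $[-2D,2D]$. This interval is covered by at most $4D/\nu+1\le5/(\eta R_k^j)$ intervals of length $\nu$. Let $f$ be the midpoint of one whose preimage has the largest area. Let $P_{k+1}^j$ be the intersection of the retained part with the strip
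\begin{equation}\label{eq:strip}
|x_k^j-z-\alpha f|\le\nu .
\end{equation}
Since $\alpha\le2$, the strip contains that preimage. Hence
\begin{equation}\label{eq:area}
A_{k+1}^j\ge c\,R_k^jA_k^j,\qquad c=\eta/245 .
\end{equation}
Since $\alpha\ge1$, the number $f$ lies in the $j$th band at $x_k$ of every remaining candidate.

\emph{The answer.} We keep two properties: every answer lies in the bands of all remaining candidates, and $F_j(x)-x^j$ is $3\eta$-Lipschitz on the evaluated points. For the second property, each earlier point confines $F_j(x_k)$ to an interval. By the two properties, these intervals meet one another and meet every remaining band at $x_k$. Pairwise intersecting intervals have a common point, so their intersection $I$ meets every such band. (For $k=0$, take $I=\R$.) We answer with the point of $I$ nearest to $f$. It lies in every remaining band, because each band contains $f$ and meets $I$.

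\emph{The map $F$.} The sets $P_k^j$ are nested and compact, so some candidate remains forever. Let $x^*$ be its solution. By McShane's theorem \cite{mcshane}, a real Lipschitz function on a subset of a metric space extends to the whole space with the same constant. Extend each $F_j(x)-x^j$ in this way, and then project $F_j(x)$ onto the $j$th band of the candidate at $x$. This changes neither the answers nor the Lipschitz bound. Thus (i) and (ii) hold, and the first cut gives
\begin{equation}\label{eq:far}
\|\hat x_k-x^*\|,\ \|x_k-x^*\|\ge w_k^d/7 .
\end{equation}

\emph{A lower bound on the widths.} We claim that, for fixed $z$, the section of $P_{k+1}^j$ has length at most $R_k^j$. This is clear if $R_k^j=1$. Otherwise $E_j(D_k)=D$ and $\nu=\eta R_k^jD\le D/2$. Then \eqref{eq:strip} forces $|f|\ge D/4$, so the section has length at most $2\nu/|f|\le8\eta R_k^j\le R_k^j$.

By the claim and \eqref{eq:area}, $w_{k+1}^j\ge A_{k+1}^j/R_k^j\ge cA_k^j$. Therefore
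\begin{equation}\label{eq:width}
w_k^j\ge c^kA_0^j\prod_{i\le k-2}R_i^j\qquad\text{for all }k\ge0.
\end{equation}

\emph{The order.} Put $\omega_k^j=\max\{0,-\log E_j(D_k)\}$ for $0\le j\le d$. Considering the cases $\|D_k\|\le1$ and $\|D_k\|>1$ separately, we find
\[
\omega_k^0=2\omega_k^d,\qquad -\log R_k^j=\omega_k^{j-1}-\omega_k^j\ge0 .
\]
For $j\ge1$ we have $E_j(D_k)\ge w_k^j/7$. So \eqref{eq:width} gives, for a constant $C$,
\begin{equation}\label{eq:rec}
\omega_k^j\le\log(7/w_k^j)\le C(k+1)+\sum_{i\le k-2}(\omega_i^{j-1}-\omega_i^j).
\end{equation}
Fix $p>p_d$ and let $\Omega_j=\sum_{k=0}^Np^{-k}\omega_k^j$. Multiply \eqref{eq:rec} by $p^{-k}$ and sum over $k\le N$. The differences are nonnegative, so
\[
\Omega_j\le C'+\frac{\Omega_{j-1}-\Omega_j}{p(p-1)},\qquad\text{that is,}\qquad(p^2-p+1)\Omega_j\le\Omega_{j-1}+p(p-1)C',
\]
where $C'$ does not depend on $N$. Combining these inequalities for $j=1,\dots,d$ with $\Omega_0=2\Omega_d$ shows that $\bigl((p^2-p+1)^d-2\bigr)\Omega_d$ is bounded above independently of $N$.

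The first factor is positive by \eqref{eq:pd}. Hence $\omega_k^j\le2\omega_k^d=O(p^k)$ for all $j$. Now \eqref{eq:rec} gives $\log(7/w_k^d)=O(p^k)$. Since $p>p_d$ was arbitrary, \eqref{eq:far} proves (iii).
\end{proof}

\section{Conclusion}
For systems satisfying Assumption \ref{ass}, the local order of the multivariate spectral method is governed by the number of levels $d$ and not by the dimension. The method uses the least possible number of evaluations, $2d$, on the linear systems of the class, and its worst-case R-order is $2^{1/(2d)}$. The best order that a deterministic method can guarantee on the class is $p_d$, and Algorithm 2 attains it. The two orders are about $1.414$ and $1.618$ for $d=1$, and $1.189$ and $1.315$ for $d=2$. The ratio of their logarithms tends to $2$ as $d$ grows.

Three questions are not settled here. We have not analysed the conjugate gradient term of \cite{mohammad}. Theorem \ref{thm:iff} concerns only the method without safeguards. Finally, Theorem \ref{thm:opt} uses Lipschitz systems, so it does not exclude a higher order on the smooth systems of the class.

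\begin{thebibliography}{99}
\bibitem{braverman} M.~Braverman, E.~Hazan, M.~Simchowitz and B.~Woodworth. The gradient complexity of linear regression. \emph{Conference on Learning Theory}, 2020.
\bibitem{brent} R.~Brent, S.~Winograd and P.~Wolfe. Optimal iterative processes for root-finding. \emph{Numer. Math.}, 20:327--341, 1973.
\bibitem{cheng} W.~Cheng and D.-H.~Li. A derivative-free nonmonotone line search and its application to the spectral residual method. \emph{IMA J. Numer. Anal.}, 29:814--825, 2009.
\bibitem{derezinski} M.~Derezi\'nski, E.~N.~Epperly and R.~A.~Meyer. The matrix-vector complexity of $Ax=b$. arXiv:2602.04842, 2026.
\bibitem{gay} D.~M.~Gay. Some convergence properties of Broyden's method. \emph{SIAM J. Numer. Anal.}, 16:623--630, 1979.
\bibitem{han} L.~Han, G.~Yu and L.~Guan. Multivariate spectral gradient method for unconstrained optimization. \emph{Appl. Math. Comput.}, 201:621--630, 2008.
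\bibitem{marwil} E.~Marwil. Convergence results for Schubert's method for solving sparse nonlinear equations. \emph{SIAM J. Numer. Anal.}, 16:588--604, 1979.
\bibitem{mcshane} E.~J.~McShane. Extension of range of functions. \emph{Bull. Amer. Math. Soc.}, 40:837--842, 1934.
\bibitem{mohammad} H.~Mohammad. A multivariate spectral hybridization of HS and PRP method for nonlinear systems of equations. arXiv preprint, January 2022.
\bibitem{ny} A.~S.~Nemirovsky and D.~B.~Yudin. \emph{Problem Complexity and Method Efficiency in Optimization}. Wiley, 1983.
\bibitem{or} J.~M.~Ortega and W.~C.~Rheinboldt. \emph{Iterative Solution of Nonlinear Equations in Several Variables}. Academic Press, 1970.
\bibitem{schubert} L.~K.~Schubert. Modification of a quasi-Newton method for nonlinear equations with a sparse Jacobian. \emph{Math. Comp.}, 24:27--30, 1970.
\bibitem{traub} J.~F.~Traub. \emph{Iterative Methods for the Solution of Equations}. Prentice-Hall, 1964.
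\bibitem{wegstein} J.~H.~Wegstein. Accelerating convergence of iterative processes. \emph{Comm. ACM}, 1(6):9--13, 1958.
\bibitem{yu} G.~Yu, S.~Niu and J.~Ma. Multivariate spectral gradient projection method for nonlinear monotone equations with convex constraints. \emph{J. Ind. Manag. Optim.}, 9:117--129, 2013.
\end{thebibliography}
\end{document}
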